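# Convergence of Gaussian Processes with State-Dependent Noise by Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Menner and Berntorp that alternates between two Gaussian Processes (GPs), one for an unknown function and one for its state-dependent noise. Their convergence theorem for a small length scale is given a short proof without contraction estimates. The proof rests on two observations: (i) the total noise variance is updated by a bounded, nondecreasing map, so the iterates converge, and (ii) the fixed-point equation sets a power series with positive coefficients equal to a constant, so it has at most one solution. A separate corollary gives a convergence rate and covers kernel matrices close to the identity.

## I. Introduction

A stochastic controller built on a Gaussian-process (GP) model needs to know how the noise level varies with the state. Menner and Berntorp [1] learn this dependence with two coupled GPs. A *posterior-GP* fits the data using the current noise estimate, and a *prior-GP* refits the noise estimate to the squared residuals. Their main theorem states that, for a small length scale, the alternation converges if the prior variance is at least as large as every squared measurement. This paper proves that theorem using only the convergence of bounded monotone sequences and the geometric series.

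### A. Motivating Example

Take one measurement equal to $1$ and a prior variance equal to $1$. The algorithm updates the noise variance assigned to this measurement by

$$
v_{j+1}=\frac12\left(1+\Big(\frac{v_j}{1+v_j}\Big)^2\right),\qquad v_0=1 .
$$

The first step goes down, to $v_1=5/8$. The right-hand side increases with $v_j$, so all later steps go down as well. Since the iterates are positive, they converge. There is no need to estimate the size of any step.

### B. Contributions

The proof in [1] takes a fixed point as given and confines the iterates to an interval by an induction lemma. It then extracts an error factor by polynomial division and bounds this factor from above and from below. With $s$ denoting the prior variance, the upper bound comes down to the degree-eight inequality

$$
2s(s+1)^2(s^3+3s^2+4s+1)<(s^2+s+1)^4,
$$

for which [1] refers to numerical software.

The proof given here needs none of these steps. It establishes that the fixed point exists and is unique. It also shows that the condition on the prior variance is needed only for uniqueness.

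### C. Related Works

*GPs with input-dependent noise:* In [2], the noise level is modeled by a second GP and inferred by sampling. In [3], sampling is replaced by alternating point estimates. The recent work in [4] uses an alternating scheme for large data sets and assesses its convergence empirically. The closest work is [1], which contains the algorithm, the theorem, and the only earlier proof known to us. The reduction to scalar recursions and the ratio called $t$ below also appear in [1]; both are rederived here. Different from [1], we use the ordering of the iterates instead of bounds on their error.

*Monotone iterations:* Obtaining a fixed point by iterating an order-preserving map is a classical technique, see, e.g., [5]. In [6], it is combined with a separate uniqueness argument to analyze power control, and our proof is divided in the same way. Our uniqueness step is the familiar observation behind the simplest case of Descartes' rule of signs. Only the application of these tools to the algorithm in [1] is claimed as new.

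### D. Preliminaries and Notation

The $i$-th entry of a vector $\boldsymbol z$ is $[\boldsymbol z]^i$, and $\boldsymbol z^{\circ2}$ is its entrywise square. Vector inequalities hold entrywise. The symbols $\boldsymbol I$, $\boldsymbol 1$, and $\boldsymbol 0$ stand for the identity matrix, the all-ones vector, and the zero vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm.

## II. Problem Statement

### A. Iterative Algorithm

The data are inputs $\boldsymbol x^1,\dots,\boldsymbol x^N$ and measurements $\boldsymbol Y=[y^1\ \cdots\ y^N]^T\in\mathbf R^N$. The kernel matrix $\boldsymbol K$ has entries $\exp(-l\|\boldsymbol x^i-\boldsymbol x^k\|_2^2)$, and $s:=\sigma_0^2$ is the prior variance.

Let $\boldsymbol\lambda_j$ and $\boldsymbol\gamma_j$ be the means of the posterior-GP and the prior-GP at the inputs after $j$ iterations. Starting from $\boldsymbol\gamma_0=\boldsymbol 0$, Algorithm 1 in [1] computes

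$$
\boldsymbol\lambda_{j+1}=\boldsymbol K\big(\boldsymbol K+s\boldsymbol I+\operatorname{diag}(\boldsymbol\gamma_j)\big)^{-1}\boldsymbol Y, \tag{1a}
$$

$$
\boldsymbol\gamma_{j+1}=\boldsymbol K(\boldsymbol K+s\boldsymbol I)^{-1}\big((\boldsymbol Y-\boldsymbol\lambda_{j+1})^{\circ2}-s\boldsymbol 1\big). \tag{1b}
$$

### B. Optimum and Small Length Scale

Both terms have the meaning that they have in the proof in [1]. The *optimum* $\boldsymbol\gamma_\star$ is a fixed point of the update $\boldsymbol\gamma_j\mapsto\boldsymbol\gamma_{j+1}$. The *small-length-scale assumption* replaces $\boldsymbol K$ by $\boldsymbol I$ in (1).

This regime is written as $l\to0$ in [1]. For the kernel above, however, $l$ is an inverse squared length, and $\boldsymbol K\to\boldsymbol I$ as $l\to\infty$ for distinct inputs. Remark 2 covers the literal limit $l\to0$ as well.

## III. Theoretical Properties of Algorithm

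Theorem 1 is the main theorem of [1], with existence and uniqueness of the optimum included in the conclusion. Corollary 1 and the remarks are supplements and are not used in its proof.

**Theorem 1.** *Let $\boldsymbol K=\boldsymbol I$ and $s\boldsymbol 1\ge\boldsymbol Y^{\circ2}$. Then the iteration (1) is well defined and has exactly one fixed point $\boldsymbol\gamma_\star\in\mathbf R^N$. As $j\to\infty$, we have $\boldsymbol\gamma_j\to\boldsymbol\gamma_\star$, and $\boldsymbol\lambda_j$ converges to the corresponding posterior mean.*

*Proof (Sketch).* Each variance $s+[\boldsymbol\gamma_j]^i$ is monotone and bounded in $j$, and a geometric series shows that only one fixed point is possible. The Appendix gives the complete argument.

**Corollary 1.** *Let $s>0$ and $s\boldsymbol 1\ge\boldsymbol Y^{\circ2}$.*

*(i) If $\boldsymbol K=\boldsymbol I$, then $\|\boldsymbol\gamma_{j+1}-\boldsymbol\gamma_\star\|\le\frac{8}{27}\|\boldsymbol\gamma_j-\boldsymbol\gamma_\star\|$ for all $j$.*

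*(ii) For every $\boldsymbol K$ sufficiently close to $\boldsymbol I$, the iteration (1) is well defined and has exactly one fixed point $\boldsymbol\gamma_\star\ge-s\boldsymbol 1$. Moreover, $\|\boldsymbol\gamma_{j+1}-\boldsymbol\gamma_\star\|\le\frac12\|\boldsymbol\gamma_j-\boldsymbol\gamma_\star\|$ for all $j$.*

*Proof (Sketch).* The scalar update has slope at most $8/27$, and the update depends continuously on $\boldsymbol K$. The details are in the Appendix.

**Remark 1 (Role of the prior variance).** The convergence part of the proof of Theorem 1 holds for all $s\ge0$ and all data. Uniqueness does require a condition. For $s=0.1$ and $y=3$, the left-hand side of (3) in the Appendix equals $0$, $29/900$, $-1.15$, and $2.61$ at $t=0$, $0.1$, $0.5$, and $0.9$, respectively. It therefore crosses $s^2=0.01$ three times, which gives three fixed points.

**Remark 2 (The limit $l\to0$ and repeated inputs).** For $s>0$, Theorem 1 also holds with $\boldsymbol K=\boldsymbol 1\boldsymbol 1^T$. By (1b), all iterates and fixed points are then multiples of $\boldsymbol 1$, so we may write $s\boldsymbol 1+\boldsymbol\gamma=v\boldsymbol 1$. Let $m$ be the average of the $y^i$, and let $d=\sum_i(y^i-m)^2$. Since $\boldsymbol K(\boldsymbol K+v\boldsymbol I)^{-1}=\boldsymbol K/(N+v)$, the update is

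$$
v\mapsto\frac{s^2+d+Nm^2t^2}{N+s}>0,\qquad t=\frac{v}{N+v}.
$$

Both parts of the proof apply, now with $v=N(t+t^2+\cdots)$ and $m^2\le s$. Applied to each group of equal inputs, this also covers the limit $l\to\infty$ when inputs repeat.

## IV. Conclusions

This paper proved the convergence theorem of Menner and Berntorp by monotonicity. Convergence followed from the ordering of the noise variances, and uniqueness followed from the sign of one coefficient in a power series. The result was extended to kernel matrices near the identity. Convergence for arbitrary length scales is not part of the theorem in [1] and is not claimed here.

## Appendix: Proofs

### Proof of Theorem 1

For $\boldsymbol K=\boldsymbol I$, the entries in (1) evolve independently. Fix $i$, and put $y=y^i$ and $v_j=s+[\boldsymbol\gamma_j]^i$. By (1a), $[\boldsymbol\lambda_{j+1}]^i=y/(1+v_j)$, which leaves the residual $yv_j/(1+v_j)$. Adding $s$ to (1b) gives $v_{j+1}=F(v_j)$, where

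$$
F(v)=\frac{s^2+y^2t^2}{1+s},\qquad t=\frac{v}{1+v}. \tag{2}
$$

*Convergence.* For $v\ge0$, the ratio $t$ increases with $v$ and lies in $[0,1)$. Hence $F$ is a continuous, bounded, nondecreasing map of $[0,\infty)$ into itself, and all iterates from $v_0=s$ are defined. Since $F$ preserves order, the inequality between $v_0$ and $v_1$ passes to every pair $v_j,v_{j+1}$. The sequence is thus monotone and bounded, so it has a limit $v_\star\ge0$. By continuity, $F(v_\star)=v_\star$ and $[\boldsymbol\lambda_j]^i\to y/(1+v_\star)$.

*Uniqueness.* By (2), every real fixed point $v$ is nonnegative, so $0\le t<1$ and $v=t/(1-t)=t+t^2+\cdots$. The equation $v=F(v)$ becomes

$$
(1+s)(t+t^2+t^3+\cdots)-y^2t^2=s^2. \tag{3}
$$

Because $y^2\le s$, each of $t,t^2,\dots$ has a positive coefficient on the left. The left-hand side is therefore strictly increasing on $[0,1)$, so (3) determines $t$, and hence $v$. ∎

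### Proof of Corollary 1

*(i)* For $v\ge0$, differentiating (2) gives

$$
0\le F'(v)=\frac{y^2}{1+s}\,2t(1-t)^2\le\frac{8}{27}.
$$

The last step is the arithmetic-geometric mean inequality for $2t$, $1-t$, $1-t$, whose sum is $2$. The mean value theorem gives the claim.

*(ii)* Suppose that $\varepsilon=\|\boldsymbol K-\boldsymbol I\|<1$. For $\boldsymbol v\ge\boldsymbol 0$, put $\boldsymbol R_K(\boldsymbol v)=(\boldsymbol K+\operatorname{diag}(\boldsymbol v))^{-1}$. Since $\|\boldsymbol R_I(\boldsymbol v)\|\le1$, the Neumann series shows that this inverse exists and that

$$
\|\boldsymbol R_K(\boldsymbol v)-\boldsymbol R_I(\boldsymbol v)\|\le\frac{\varepsilon}{1-\varepsilon}. \tag{4}
$$

In the variable $\boldsymbol v=s\boldsymbol 1+\boldsymbol\gamma$, the update (1) is

$$
\boldsymbol T_K(\boldsymbol v)=s\boldsymbol 1+\boldsymbol K\boldsymbol R_K(s\boldsymbol 1)\Big(\big(\boldsymbol Y-\boldsymbol K\boldsymbol R_K(\boldsymbol v)\boldsymbol Y\big)^{\circ2}-s\boldsymbol 1\Big).
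$$

With $\boldsymbol e_i$ the $i$-th unit vector, $\partial\boldsymbol R_K/\partial[\boldsymbol v]^i=-\boldsymbol R_K\boldsymbol e_i\boldsymbol e_i^T\boldsymbol R_K$. Hence the entries of $\boldsymbol T_K$ and of its Jacobian $D\boldsymbol T_K$ are fixed polynomials in the entries of $\boldsymbol K$, $\boldsymbol R_K(s\boldsymbol 1)$, and $\boldsymbol R_K(\boldsymbol v)$. By (4) and $\|\boldsymbol R_I\|\le1$, it follows that $\boldsymbol T_K\to\boldsymbol T_I$ and $D\boldsymbol T_K\to D\boldsymbol T_I$ as $\varepsilon\to0$, uniformly on the orthant $\boldsymbol v\ge\boldsymbol 0$.

On this orthant, every entry of $\boldsymbol T_I$ is at least $s^2/(1+s)>0$ by (2), and $\|D\boldsymbol T_I\|\le8/27$ by the proof of (i). For small $\varepsilon$, the map $\boldsymbol T_K$ therefore sends the orthant into itself and satisfies $\|D\boldsymbol T_K\|\le1/2$. The orthant is convex, so $\boldsymbol T_K$ is a contraction with constant $1/2$. A contraction of a nonempty complete metric space into itself has exactly one fixed point [7, Thm. 9.23], and the error bound follows. ∎
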